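\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\artanh}{\operatorname{artanh}}
\def\bx{\mathbf{x}}
\def\bu{\mathbf{u}}
\def\bJ{\mathbf{J}}
\def\eps{\epsilon}

\begin{document}

\title{Hebbian and feedback plasticity together sustain chaos at arbitrarily small synaptic gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hebbian learning lowers the synaptic gain $g$ at which a random recurrent network becomes chaotic, whereas feedback learning has been reported to leave this gain unchanged. We ask how far the onset can be lowered when both rules act at once, and find that it can be lowered to zero. We consider $\tanh$ units and instantaneous synapses, take the network size to infinity before the time, and allow initial states that can be generated in finitely many steps from the connectivity and independent noise. For every $0<g\le1$ and every feedback strength $\delta\ge4$, we construct an interval of Hebbian strengths $k<1+2/\delta$ in which the trajectories starting near an explicit, connectivity-dependent state never come to rest and have a positive mean-field Lyapunov exponent. Conversely, for $g<1/4$ and $k\le1$ the exponent is negative for every feedback strength and every allowed initial state. We also prove a lower bound on the onset that matches the construction as $g\to0$: chaos first appears when the learned self-coupling is $\pi k^2g^4/(2\delta^2)$ below one, to leading order. The proofs assume neither stationarity nor replica symmetry.
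\end{abstract}

\maketitle

\section{Introduction}
Irregular activity in a recurrent circuit is shaped both by its fixed wiring and by the synaptic changes that the activity itself produces. With fixed random wiring alone, the standard rate model needs a synaptic gain $g>1$ to be chaotic~\cite{SCS}. Du and Huang~\cite{DH} added activity-dependent rank-one terms to this model and studied them with a replica calculation and simulations. They found that strong Hebbian learning moves the onset of chaos below $g=1$, while feedback and homeostatic learning leave it in place. Their theory treats one rule at a time, and mixtures of rules appear only in a numerical task. This leaves open how small a gain their rules can make sufficient.

The closest earlier results come from dynamical mean-field calculations. Clark and Abbott~\cite{CA} found Hebbian chaos below unit gain, with the continuous transition ending at Hebbian strength $k=1$. At small gain their simulations collapse onto fixed points, and the sign of the Lyapunov exponent there was left undecided. Inputs and learned feedback are known mainly as ways to suppress chaos~\cite{Rajan,Vaidya}. In non-plastic networks, chaos at small gain has been predicted when the units are built to be nearly singular, either through a fixed self-coupling close to one~\cite{Stern} or through a transfer function with infinite mean squared slope~\cite{KS}. Our construction owes its basic idea to these two works. In a plastic network, however, the self-coupling is proportional to the population activity. The dynamics must therefore hold it near the singular value without help.

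Here we show that Hebbian and feedback learning do this together. Chaos occurs at every gain in $(0,1]$, for suitable learning strengths and prepared initial states (Theorem~\ref{th:chaos}). A lower bound (Theorem~\ref{th:bound}) shows that the construction is optimal in two respects: the Hebbian strength cannot be reduced to one, and the small-gain law for the onset is exact, including its constant. All statements concern the infinite network with instantaneous synapses. The usual calculation of the Lyapunov exponent assumes a stationary state and Gaussian currents~\cite{SCS,KS}. The currents here are not Gaussian, and convergence to a stationary state is not known. We bound the exponent along the actual trajectory instead.

\section{Mean-field theory of combined plasticity}
We first define the network and the quantities used to detect chaos. We then introduce the static order parameters in which the results are stated.

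\subsection{Network dynamics and Lyapunov exponent}\label{sec:model}
The currents obey $\dot x_i=-x_i+\sum_jJ_{ij}\phi(x_j)$, with $\phi=\tanh$. Adding the Hebbian and feedback terms of Ref.~\cite{DH} gives
\begin{equation}
J_{ij}=J^0_{ij}+\frac kN\phi(x_i)\phi(x_j)+\frac\delta N u_i\phi(x_j).
\end{equation}
Here $g>0$ and $k,\delta\ge0$, and the variables $J^0_{ij}\sim\mathcal N(0,g^2/N)$ and $u_i\sim\mathcal N(0,1)$ are independent. We keep the diagonal entries; deleting them changes none of the limits below. In vector form,
\begin{equation}\label{eq:net}
\dot\bx=-\bx+\bJ^0\phi(\bx)+q\,[k\phi(\bx)+\delta\bu],\qquad q=\frac1N\sum_i\phi(x_i)^2 .
\end{equation}

We call an initial state \emph{admissible} if it is obtained from $\bu$ and independent standard Gaussian vectors by a finite sequence of operations that does not depend on $N$. Each operation either multiplies an earlier vector by $\bJ^0$, or applies coordinatewise a smooth function, with polynomially bounded derivatives, to earlier vectors and their empirical averages. Independent Gaussian initial states of any variance are examples.

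For such a state and fixed times, the following limits exist in probability (Appendix~\ref{app:mf}):
\begin{equation}
\begin{aligned}
q_t&=\lim_{N\to\infty}\frac1N|\phi(\bx(t))|^2,&
d(t,t')&=\lim_{N\to\infty}\frac1N|\phi(\bx(t))-\phi(\bx(t'))|^2,\\
E_t&=\lim_{N\to\infty}\frac1{2N}|\dot\bx(t)|^2,&
\Lambda(t)&=\lim_{N\to\infty}\frac1N\sum_{ij}\Big(\frac{\partial x_i(t)}{\partial x_j(0)}\Big)^2 .
\end{aligned}
\end{equation}
The kinetic energy $E_t$ is the unregularized quasi-potential of Ref.~\cite{DH}, per neuron. We say that the network \emph{comes to rest} if $E_t\to0$. The lower and upper mean-field Lyapunov exponents are
\begin{equation}
\lambda_-=\liminf_{t\to\infty}\frac{\ln\Lambda(t)}{2t},\qquad
\lambda_+=\limsup_{t\to\infty}\frac{\ln\Lambda(t)}{2t}.
\end{equation}
As in Refs.~\cite{SCS,KS}, they measure the growth of an infinitesimal perturbation in a random direction. We call a trajectory \emph{chaotic} if $\lambda_->0$ and it does not come to rest. The second condition excludes convergence to an unstable fixed point.

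\subsection{Static order parameters}
A neuron with self-coupling $s$ and constant input $h$ is at rest when its rate $m$ solves
\begin{equation}
y_s(m)\equiv\artanh m-sm=h .
\end{equation}
For $h>0$ let $f_s(h)$ be the unique positive solution, and extend $f_s$ as an odd function. For $s<1$ it is the smooth inverse of $y_s$. With $z\sim\mathcal N(0,1)$, set
\begin{equation}
V(q)=\E f_{kq}\big(\sigma(q)z\big)^2,\qquad \sigma(q)^2=\delta^2q^2+g^2q .
\end{equation}
Let $q_*$ be the largest solution of $V(q)=q$. From now on $s=kq_*$, $\sigma=\sigma(q_*)$ and $f=f_s$. We call $s$ the learned self-coupling. For $s<1$, the usual stability parameter of the static state is
\begin{equation}
\mu=g^2\,\E f'(\sigma z)^2 .
\end{equation}

\begin{proposition}\label{pr:static}
Let $\delta\ge4$ and $0<g\le1$. There are numbers $0<k_0<k_1<1+2/\delta$ such that $s<1$ for $0\le k<k_1$, $s=1$ at $k_1$, $\mu=1$ at $k_0$, and $\mu>1$ for $k_0<k<k_1$. Let $s_0$ be the value of $s$ at $k_0$. For fixed $\delta$ and $g\to0$,
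\begin{equation}\label{eq:quartic}
1-s_0=\frac{\pi k_0^2}{2\delta^2}\,g^4\,\big(1+O(g^2)\big),\qquad k_1-k_0=O(g^4).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:static}. To prepare the network near the static state, we iterate the fixed-point equation:
\begin{equation}\label{eq:iter}
\mathbf p^0=\sqrt{q_*}\,(1,\dots,1)^\top,\qquad
\mathbf p^{j+1}=f(\delta q_*\bu+\bJ^0\mathbf p^j),\qquad
\bx^{(n)}=\artanh\mathbf p^n .
\end{equation}
For $s<1$ the function $\artanh\circ f$ has bounded derivatives, so $\bx^{(n)}$ is admissible.

\section{Results and discussion}
\subsection{Chaos at every small gain}

\begin{theorem}\label{th:chaos}
Fix $\delta\ge4$ and $0<g\le1$.

(a) For every $k\in(k_0,k_1)$, the trajectory starting from $\bx(0)=\delta\bu$ has $q_t\ge2/3$ at all times and does not come to rest.

(b) There are $k_2\in(k_0,k_1)$ and $c,K>0$ with the following property. Let $k\in(k_0,k_2)$, put $\eps=\mu-1>0$, and let $n$ be sufficiently large, depending on $k$. Take any admissible initial state with $\lim_N N^{-1/2}|\bx(0)-\bx^{(n)}|\le\eps^3$. Then the trajectory is chaotic, and for all $t,t'\ge0$,
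\begin{equation}
|q_t-q_*|\le K\eps,\qquad d(t,t')\le K\eps,\qquad \lambda_-\ge c\,\eps .
\end{equation}
\end{theorem}

The two rules play different parts. Feedback saturates most neurons, which stabilizes $q$ and hence the self-coupling $kq$. It also spreads the inputs continuously, so that some neurons receive almost none. The Hebbian term brings these neurons close to bistability. Since $y_s(m)\approx(1-s)m+m^3/3$ for small $m$, a fraction of order $(1-s)^{3/2}$ of the neurons have a susceptibility of order $(1-s)^{-1}$. Thus $\mu$ is of order $g^2(1-s)^{-1/2}$, which exceeds one at any gain when $s$ is close enough to one.

An unstable static state does not by itself imply chaos. The activity could drift away, or its fluctuations could remove the instability. Appendix~\ref{app:trap} shows that the trajectory stays trapped. Appendix~\ref{app:chaos} shows that the trapped motion is too slow to cancel more than about half of the excess $\eps$. The slowness follows from averaging the equation for $d(t,t')$ over both times, a step that needs no stationarity.

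\subsection{A matching lower bound}

\begin{theorem}\label{th:bound}
Let $0<g<1$ and $k,\delta\ge0$. Suppose that $1-s>g$, or that $\delta>0$ and
\begin{equation}\label{eq:bound}
1-s>\frac{\pi k^2}{2\delta^2}\Big(\frac g{1-g}\Big)^4 .
\end{equation}
Then $\lambda_+<0$ for every admissible initial state. In particular, this holds for $g<1/4$ in each of the following cases: (i) $k\le1$ and $\delta$ is arbitrary; (ii) $\delta=0$ and $k\le3/2$.
\end{theorem}

The proof, in Appendix~\ref{app:bound}, compares a time-dependent input with a static one, first for the activity and then for the squared susceptibility. Together the two theorems locate the onset.

\begin{corollary}\label{co:sharp}
Let $k_{\rm on}(g,\delta)$ be the infimum of the $k\ge0$ for which some admissible trajectory is chaotic. For fixed $\delta\ge4$ and $g\to0$,
\begin{equation}
k_{\rm on}(g,\delta)=k_0-o(g^4).
\end{equation}
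Moreover, $\inf_{\delta\ge0}k_{\rm on}(g,\delta)=1$ for every $0<g<1/4$.
\end{corollary}

\begin{proof}
Theorem~\ref{th:chaos} gives $k_{\rm on}\le k_0<1+2/\delta$. Fix $\theta>0$ and let $k\le k_0-\theta g^4$. Since $q_*>2/3$ increases with $k$ (Appendix~\ref{app:static}), we have $1-s\ge1-s_0+2\theta g^4/3$. By Eq.~\eqref{eq:quartic}, condition~\eqref{eq:bound} then holds for small $g$. The last statement follows from case (i) and the limit $\delta\to\infty$.
\end{proof}

Since $s$ is Lipschitz in $k$, uniformly in $g$, Eq.~\eqref{eq:quartic} gives the true onset to leading order. For $g<1/4$, the chaotic networks of Theorem~\ref{th:chaos} have $1<k<3/2$. By cases (i) and (ii), switching off either rule makes the exponent negative for all admissible initial states. In this regime feedback is needed for chaos, although on its own it produces none at any $g<1$.

\section{Concluding remarks}
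When the Hebbian and feedback rules act together, no positive gain is too small for mean-field chaos. The Hebbian strength must exceed one, and it may exceed one by as little as we wish if the feedback is strong. The price is tuning: the window that we construct has width $O(g^4)$ in $k$.

The results have several limits. The positive exponent is proved only near $k_0$ and for initial states near $\bx^{(n)}$. In the rest of $(k_0,k_1)$ we prove only that the motion does not die out. We say nothing about $s\ge1$, where neurons can be bistable, or about a nonzero synaptic time constant. The exponents $\lambda_\pm$ do not detect an instability confined to finitely many collective directions. Finally, the scaling argument above suggests that only a fraction of order $g^6$ of the neurons carry the chaos, so very large networks may be needed to observe it at small gain.

\appendix
\section{The infinite network}\label{app:mf}
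We use the following case of the master theorem for tensor programs~\cite{TP}. For vectors generated by the operations of Sec.~\ref{sec:model}, empirical averages converge in probability to expectations of scalar variables generated by the same operations. In the scalar version, the products $\bJ^0\mathbf y$ are replaced by jointly Gaussian centered variables with covariances $g^2\E[yy']$, independent of the initial Gaussian variables.

These variables can be placed on one probability space. Let $\mathcal F_0$ be generated by $u$ and countably many other independent standard Gaussians. Put $H_{-1}=\{0\}$ and $H_j=L^2(\mathcal F_j)$. Define $U$ on $H_j\ominus H_{j-1}$ as a new independent isonormal Gaussian process, and let $\mathcal F_{j+1}$ be generated by $\mathcal F_j$ and $UH_j$. Then $U$ extends to a linear isometry of $H=\overline{\bigcup_jH_j}$ into itself, and its range is Gaussian and independent of $\mathcal F_0$. We write $\|\cdot\|$ for the norm of $H$. The master theorem replaces $\bJ^0$ by $gU$.

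With high probability, the vector field of Eq.~\eqref{eq:net} has a Lipschitz constant bounded independently of $N$. Its Euler approximations therefore converge in the norm $N^{-1/2}|\cdot|$, uniformly in $N$, on bounded time intervals. Applying the master theorem to them gives the limit equation in $H$,
\begin{equation}\label{eq:mf}
\dot x_t=-x_t+kq_t\phi(x_t)+h_t,\qquad h_t=\delta q_tu+gUm_t,
\end{equation}
where $m_t=\phi(x_t)$ and $q_t=\|m_t\|^2$. Also $d(t,t')=\|m_t-m_{t'}\|^2$ and $E_t=\|\dot x_t\|^2/2$. The path $m_t$ is Lipschitz in $H$. Hence $h$ is a centered Gaussian process with continuous paths, and Eq.~\eqref{eq:mf} holds path by path.

The Jacobian of the vector field is $-\mathbf I+(\bJ^0+kq\mathbf I)\operatorname{diag}\phi'(\bx)$ plus a rank-one matrix of bounded norm. The rank-one part is negligible in the normalized Frobenius norm. In that norm the remaining part is Lipschitz in $\bx/\sqrt N$, so the Euler approximations of the tangent flow also converge uniformly in $N$. Their squared Frobenius norms are computed, up to $o(N)$, by applying them to a fresh standard Gaussian vector. Thus $\Lambda(t)=\|\xi_t\|^2$, where $\xi_0$ is a fresh standard Gaussian and
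\begin{equation}\label{eq:tan}
\dot\xi_t=-[1-kq_t\phi'(x_t)]\xi_t+\zeta_t,\qquad\zeta_t=gU[\phi'(x_t)\xi_t].
\end{equation}
In particular, $\ln\Lambda$ is Lipschitz. By induction over the Euler steps, $\phi'(x_t)\xi_t$ is orthogonal to every variable generated without $\xi_0$. Hence $x$, $\xi_0$ and $\zeta$ are independent. Define
\begin{equation}
R_{tr}=\phi'(x_t)\exp\Big(-\int_r^t[1-kq_{r'}\phi'(x_{r'})]\,dr'\Big)
\end{equation}
and $G(t,t')=\E[\phi'(x_t)\xi_t\,\phi'(x_{t'})\xi_{t'}]$. Variation of constants gives
\begin{equation}\label{eq:G}
G(t,t')=\E[R_{t0}R_{t'0}]+g^2\int_0^t\!\int_0^{t'}\E[R_{tr}R_{t'r'}]\,G(r,r')\,dr'dr .
\end{equation}
Iterating this Volterra equation shows that the continuous function $G$ is strictly positive. Also $G(t,t')^2\le\Lambda(t)\Lambda(t')$.

\section{Proof of Proposition~\ref{pr:static}}\label{app:static}
For arbitrary $s\ge0$ and $\sigma>0$, put
\begin{equation}\label{eq:W}
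W(s,\sigma)=\E f_s(\sigma z)^2=\int_0^12m\,\mathbb P\big(\sigma|z|>y_s(m)\big)\,dm,
\qquad\rho=\frac1{\sqrt{2\pi}\,\sigma}.
\end{equation}
The density of $\sigma z$ is at most $\rho$, and $\int_0^1m\artanh m\,dm=1/2$. Therefore
\begin{equation}
0<1-W\le2\rho,\qquad0\le\partial_sW\le\tfrac43\rho,\qquad0\le\sigma\partial_\sigma W\le2\rho .
\end{equation}
Let $\delta\ge4$, $k\le3/2$ and $2/3\le q\le1$. Then $\sigma(q)\ge8/3$, $\rho<0.6/\delta\le0.15$ and $\sigma'(q)/\sigma(q)\le3/2$. It follows that
\begin{equation}\label{eq:Vprime}
0.7<V(q)<1,\qquad0\le V'(q)\le5\rho<3/4 .
\end{equation}
So $q_*$ is the only root in $[2/3,1]$. It is nondecreasing and Lipschitz in $k$, and $q_*>1-1.2/\delta$. Hence $s=kq_*$ increases through the value $1$ at a point $k_1<(1-1.2/\delta)^{-1}<1+2/\delta$.

For $k<k_1$, the substitution $h=y_s(m)$ gives
\begin{equation}\label{eq:mu}
\mu=g^2\rho\int_{-1}^1\frac{e^{-y_s(m)^2/2\sigma^2}\,dm}{1-s+m^2/(1-m^2)}
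=g^2\rho\Big[\frac\pi{\sqrt{1-s}}+O(1)\Big].
\end{equation}
The error is uniform, because the integrand differs from $(1-s+m^2)^{-1}$ by at most $1+(\artanh m)^2/(2\sigma^2m^2)$. Thus $\mu\to\infty$ as $k\uparrow k_1$, while $\mu<1$ at $k=0$. Let $k_0$ be the largest $k<k_1$ with $\mu=1$. There Eq.~\eqref{eq:mu} gives $1-s_0=\pi^2\rho^2g^4(1+O(g^2))$, and so $\sigma^2=(\delta/k_0)^2(1+O(g^2))$. Finally, $k_1-k_0\le\frac32(1-s_0)$. This proves Eq.~\eqref{eq:quartic}.

\section{Proof of Theorem~\ref{th:bound}}\label{app:bound}
\subsection{Bound on the activity}
We combine a modulus-of-continuity comparison, in the manner of Ref.~\cite{AC}, with the Gaussian isoperimetric inequality~\cite{Borell}. The latter states that $\mathbb P(A+rB)\ge\Phi(\Phi^{-1}(\mathbb P(A))+r)$ for a centered Gaussian measure with Cameron--Martin unit ball $B$. Here $\Phi$ is the normal distribution function.

\begin{lemma}\label{le:activity}
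Every admissible trajectory satisfies $\limsup_tq_t\le q_*$.
\end{lemma}

\begin{proof}
Let $Q=\limsup_tq_t$, and assume $Q>0$. Take $\bar q>Q$ and a time $t_0$ after which $q_t\le\bar q$. Put $\bar s=k\bar q$ and $\bar\sigma=\sigma(\bar q)$. Keep $q_t$ fixed, and let $x^\pm_t[h]$ solve the first equation in~\eqref{eq:mf} with input $h$ and $x_{t_0}=\pm M$. Then $x^-[h]=-x^+[-h]$. For $\ell>0$, let $\psi$ solve
\begin{equation}
\dot\psi=-\psi+\bar s\phi(\psi)+\bar\sigma\ell,\qquad\psi_{t_0}=M>0 .
\end{equation}
This solution is positive, and $\phi(\psi_t)\to f_{\bar s}(\bar\sigma\ell)$.

For $x\ge x'$ we have $\phi(x)-\phi(x')\le2\phi((x-x')/2)$. Scalar comparison therefore gives $x_t^+[h]-x_t^-[h']\le2\psi_t$ whenever $|h-h'|\le2\bar\sigma\ell$ on $[t_0,t]$. For the law of $h$ on this interval, every element of $B$ is bounded by $\bar\sigma$. So for $A=\{h:x^+_t[h]>\psi_t\}$, the set $A+2\ell B$ is disjoint from $-A$. The sets $A$ and $-A$ have equal probability, and isoperimetry gives $\mathbb P(A)\le\Phi(-\ell)$. Consequently
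\begin{equation}
\mathbb P(|x_t|>\psi_t)\le\mathbb P(|z|>\ell)+\mathbb P(|x_{t_0}|>M).
\end{equation}
Let $t\to\infty$ and then $M\to\infty$. For each $m\in(0,1)$ we obtain $\limsup_t\mathbb P(|m_t|>m)\le\mathbb P(\bar\sigma|z|>y_{\bar s}(m))$. By Eq.~\eqref{eq:W}, $Q\le V(\bar q)$. Letting $\bar q\downarrow Q$ gives $Q\le V(Q)$. Since $V(1)<1$, the equation $V(q)=q$ has a root in $[Q,1)$.
\end{proof}

\subsection{Bound on the susceptibility}
The next step is a symmetrization argument of Talenti type~\cite{Talenti}, carried out in the feedback weight $u$.

\begin{lemma}\label{le:chi}
Let $s<1$ and $\chi=\limsup_t\|\int_0^tR_{tr}\,dr\|$. Then $\chi\le1/(1-s)$. If $\delta>0$, then also
\begin{equation}
\chi\le1+\Big[\frac{\pi k^2}{2\delta^2(1-s)}\Big]^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\bar q>q_*$ with $\bar s=k\bar q<1$, and a time $t_0$ after which $q_t\le\bar q$. Then
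\begin{equation}\label{eq:Rdecay}
R_{tr}\le Ce^{-(1-\bar s)(t-r)},
\end{equation}
with $C=1$ for $r\ge t_0$. Letting $\bar q\downarrow q_*$ gives the first bound. After $t_0$, two scalar solutions with the same $q_t$ and $h_t$ approach each other exponentially. To compute $\chi$ we may therefore restart the scalar equation from $x_{t_0}=0$ and integrate over $r\ge t_0$ only.

Fix the path $Um_t$, which is independent of $u$, and regard $x_t$ as a nondecreasing function of $u$. We have $\partial_u\phi(x_t)=\delta\int R_{tr}q_r\,dr$. We also have $\int R_{tr}(1-kq_r)\,dr\le1$, because $R_{tr}\le\exp(-\int_r^t(1-kq_{r'})\,dr')$. Hence
\begin{equation}\label{eq:split}
\int_{t_0}^tR_{tr}\,dr\le1+\frac k\delta\,\partial_u\phi(x_t).
\end{equation}

Let $S$ be a set of values of $u$ with Lebesgue measure $2b$. Its image under $x_t$ has measure $2\ell_t=\int_S\partial_ux_t\,du$. Since $\phi'$ is symmetric and decreases away from zero, $\int_S\partial_u\phi(x_t)\,du\le2\phi(\ell_t)$. Differentiating Eq.~\eqref{eq:mf} in $u$ and integrating over $S$ gives
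\begin{equation}
\dot\ell_t\le-\ell_t+\bar s\phi(\ell_t)+\delta\bar qb,\qquad\ell_{t_0}=0 .
\end{equation}
So $\phi(\ell_t)\le f_{\bar s}(\delta\bar qb)$. With $P(u)=\delta\bar qf_{\bar s}'(\delta\bar qu)$, this says that $\int_S\partial_u\phi(x_t)\,du\le\int_{-b}^bP\,du$. Taking for $S$ a superlevel set gives $\int(\partial_u\phi(x_t)-c)_+\,du\le\int(P-c)_+\,du$ for every $c>0$. Integration over $c$ yields
\begin{equation}
\int[\partial_u\phi(x_t)]^2du\le\int P^2du=\delta\bar q\int_{-1}^1\frac{dm}{y'_{\bar s}(m)}\le\frac{\pi\delta\bar q}{\sqrt{1-\bar s}} .
\end{equation}
The density of $u$ is at most $1/\sqrt{2\pi}$. Insert this in Eq.~\eqref{eq:split}, use $k\bar q<1$, and let $\bar q\downarrow q_*$.
\end{proof}

\subsection{Decay of perturbations and the two special cases}
Either hypothesis of Theorem~\ref{th:bound} gives $g\chi<1$. By Eq.~\eqref{eq:Rdecay}, there are $\nu\in(0,1-\bar s)$ and $\theta<1$ such that $g\|\int_0^tR_{tr}e^{\nu(t-r)}dr\|\le\theta$ for all large $t$. Put $Y_t=e^{\nu t}G(t,t)^{1/2}$. Equation~\eqref{eq:G} and the inequality $G(r,r')^2\le G(r,r)G(r',r')$ give $Y_t\le C+\theta\sup_{r\le t}Y_r$ for large $t$. So $Y$ is bounded, and $\|\zeta_t\|=gG(t,t)^{1/2}$ decays exponentially. By Eq.~\eqref{eq:tan}, so does $\Lambda(t)$.

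For the special cases, note that $y_s(\sqrt v)_+^2=v\,(1-s+v/3+v^2/5+\cdots)_+^2$ is convex in $v$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sigma\ge y_s(\sqrt{q_*}).
\end{equation}

\textit{Case (i)}.---If $q_*\le3/4$, then $1-s\ge1/4>g$. Otherwise $\sigma\ge y_1(\sqrt3/2)>0.45$. Since $y_1(0.8)>0.29$,
\begin{equation}
1-s\ge1-q_*\ge0.36\,\mathbb P(\sigma|z|\le0.29)\ge0.067/\sigma .
\end{equation}
Also $\delta^2\ge\sigma^2-1/16>0$. Hence $\delta^2(1-s)\ge0.067\,[\sigma-1/(16\sigma)]>0.02>\pi/162$. This implies~\eqref{eq:bound}, because $g/(1-g)<1/3$.

\textit{Case (ii)}.---If $q=q_*>0$, Eq.~\eqref{eq:jensen} gives $g\ge1-\frac76q+\frac15q^2+\frac17q^3+\frac19q^4$. At $q=0.95$ this convex polynomial exceeds $0.285$ and has slope in $(-0.02,0)$. It therefore exceeds $1/4$ on $[0,1]$, a contradiction. So $s=0$ and $1-s>g$.

\section{Trapping near the static state}\label{app:trap}
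Fix $g$ and $\delta$ as in Theorem~\ref{th:chaos}. Asymptotic notation now refers to $k\downarrow k_0$, so that $\eps=\mu-1\to0^+$. All estimates are uniform in $n$ and in the initial state.

\subsection{Static kernels}
Let $a=(1-s_0)/2$. As functions of the static input $h=\sigma z$, define $X=\artanh f(h)$, $\alpha=1-s\phi'(X)\in[a,1]$ and $r_l=\phi'(X)e^{-\alpha l}$. Then $\int_0^\infty r_l\,dl=f'(h)$. For $l,l'\ge0$ put
\begin{equation}
\kappa(l,l')=g^2\E[r_lr_{l'}],\qquad
\kappa_1(l,l')=\frac{g^4}2\E[\partial_hr_l\,\partial_hr_{l'}],\qquad
\gamma=\frac{g^4}4\E f''(h)^2>0 .
\end{equation}
Both kernels are symmetric and decay exponentially. We have $\kappa>0$, and $\kappa_1\ge0$ because every $r_l$ decreases with $|h|$. Their integrals are $\iint\kappa=\mu$ and $\iint\kappa_1=2\gamma$. We shall also need
\begin{equation}
M_1=\iint l\,\kappa,\qquad M_2=\iint(l-l')^2\kappa=2g^2\E[\phi'(X)^2\alpha^{-4}].
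\end{equation}

For $|c|\le q_*$, let $\Xi(c)=\E[f(h)f(h')]$, where $h,h'$ are centered Gaussians with variance $\sigma^2$ and covariance $\delta^2q_*^2+g^2c$. By the Hermite expansion, $\Xi$ is positive, increasing and strictly convex on $[0,q_*]$. Gaussian differentiation gives
\begin{equation}
2[q_*-\Xi(q_*-b/2)]=\mu b-\gamma b^2+O(b^3).
\end{equation}
Define $c_0=0$ and $c_{j+1}=\Xi(c_j)$. Whenever $\mu>1$, this sequence increases to the unique fixed point $c_\infty\in(0,q_*)$. As $\eps\to0$,
\begin{equation}\label{eq:cinf}
2(q_*-c_\infty)=(1+o(1))\,\eps/\gamma .
\end{equation}
The limits $p^j\in H$ of the iterates~\eqref{eq:iter} satisfy $\|p^j\|^2=q_*$ and $\E[p^jp^{j'}]=c_j$ for $j<j'$. This follows by induction on $j$, starting from $\E p^{j'}=0$ for $j'\ge1$. It is the overlap structure of Bolthausen's iteration~\cite{Bolt}.

\subsection{Expansion of the single-neuron response}
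A \emph{history} is a piecewise Lipschitz, eventually constant path $m(l)\in H$, indexed by the lag $l\ge0$. Write $\|m(l)\|^2=q_*+e(l)$. The history drives a neuron at time $-l$ with self-coupling $s(l)=k[q_*+e(l)]$ and input $h(l)=\delta[q_*+e(l)]u+gUm(l)$. When $s(l)\le1-a$, the scalar equation has a unique bounded solution on $(-\infty,0]$. Denote its final rate $\phi(x_0)$ by $\mathcal Tm$, and its response $R_{0,-l}$ by $R_l[m]$.

Let $\omega(l,l')=(1+l)^{-4}(1+l')^{-4}$. For two histories $m^1,m^2$, put
\begin{equation}
\begin{gathered}
d^{ij}(l,l')=\|m^i(l)-m^j(l')\|^2,\qquad\Delta^{ij}=\iint\kappa\,d^{ij},\\
\mathcal E^i=\eps^2+\iint\omega(l,l')\Big(|e^i(l)|+\sqrt{\eps\,d^{ii}(l,l')}\Big),\qquad\mathcal E=\mathcal E^1+\mathcal E^2 .
\end{gathered}
\end{equation}

\begin{lemma}\label{le:expand}
Fix $K$ and suppose that all $|e^i|$ and $d^{ij}$ are at most $K\eps$. Then
\begin{align}
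\big|\|\mathcal Tm^1\|^2-q_*\big|&\le\int w\,|e^1|+C_0\iint\omega\,d^{11}+O(\eps^2),\label{eq:E1}\\
\|\mathcal Tm^1-\mathcal Tm^2\|^2&=\Delta^{12}-\tfrac12(\Delta^{11}+\Delta^{22})-\gamma(\Delta^{12})^2+O(\eps\mathcal E),\label{eq:E2}\\
\ln\frac{g^2\E\big[R_l[m^1]R_{l'}[m^2]\big]}{\kappa(l,l')}&=-\frac{\kappa_1(l,l')}{\kappa(l,l')}\Delta^{12}+O\big((1+l+l')^{C_1}\mathcal E\big).\label{eq:E3}
\end{align}
Here $0\le w(l)\le Ce^{-al}$ and $\int w\le3/4$. The constants $C_0$ and $C_1$ do not depend on $K$.
\end{lemma}

\begin{proof}
\textit{Derivative bounds}.---Write $\nabla$ for functional derivatives. We have
\begin{equation}
\nabla_{h(l)}x_0=\exp\Big(-\int_0^l[1-s(r)\phi'(x_{-r})]\,dr\Big),\qquad
\nabla_{s(l)}x_0=\phi(x_{-l})\nabla_{h(l)}x_0 .
\end{equation}
Every derivative of $x_0$ at lags $l_1,\dots,l_j$ is bounded by $C_je^{-a\max l_i}$, for all inputs. To see this, differentiate first at the largest lag. By induction on $j$, the further derivatives of the exponent are bounded. Since $\ln\phi'$ has bounded derivatives, those of $\ln R_l$ are then at most $C_je^{-a(\max l_i-l)_+}$. It follows that the derivatives of $R_l$ are bounded by $R_l\prod_i(1+l_i)^{-4}$ times a polynomial in $l$.

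\textit{Interpolation}.---Replace the inputs by $\sqrt{1-\theta}\,\sigma z+\sqrt\theta\,h^i(l)$, with a common independent $z$, and the self-couplings by $s+\theta ke^i(l)$. For each functional $\mathcal G$ used below, Gaussian integration by parts gives $\partial_\theta\E\mathcal G=\E\mathcal{DG}$, where
\begin{equation}
\begin{aligned}
\mathcal D&=k\sum_i\int e^i(l)\nabla_{s^i(l)}+\frac12\sum_{ij}\iint S^{ij}(l,l')\nabla_{h^i(l)}\nabla_{h^j(l')},\\
S^{ij}(l,l')&=\sigma\sigma'(q_*)[e^i(l)+e^j(l')]-\frac{g^2}2d^{ij}(l,l')+\delta^2e^i(l)e^j(l').
\end{aligned}
\end{equation}
Indeed, $\sigma^2+S^{ij}$ is the covariance of the inputs. The derivative bounds justify the formula by approximation with step functions. They also show that each application of $\mathcal D$ contributes a factor $O(\eps)$.

The triangle inequality gives
\begin{equation}
|d^{12}(l,l')-d^{12}(r,r')|\le C\Big(\sqrt{\eps\,d^{11}(l,r)}+\sqrt{\eps\,d^{22}(l',r')}\Big).
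\end{equation}
Averaging over $(r,r')$ with weight $\kappa/\mu$ shows that $\iint\omega\,|d^{12}-\Delta^{12}|=O(\mathcal E)$. Put $\mathcal D_0=-\frac12g^2\Delta^{12}\partial_{h^1}\partial_{h^2}$, where $\partial_{h^i}$ shifts the whole input $h^i$. Then each application of $\mathcal D-\mathcal D_0$ contributes a factor $O(\mathcal E)$.

\textit{The three functionals}.---For $\mathcal G=\phi(x_0^1)^2$, expand to first order at $\theta=0$. After integrating by parts in $z$, the coefficient of $e^1(l)$ is
\begin{equation}
w(l)=2\E\big[f\,r_l\,(kf+\sigma'(q_*)z)\big]\ge0,\qquad f=f(\sigma z).
\end{equation}
Since $\partial_sf_s=f_sf_s'$, we have $\int w=V'(q_*)<3/4$. This proves~\eqref{eq:E1}.

Next take $\mathcal G=[\phi(x_0^1)-\phi(x_0^2)]^2$ and expand to second order. The first-order term is $g^{-2}\iint\kappa\,(S^{11}+S^{22}-2S^{12})$. The terms linear in $e$ cancel, which leaves $\Delta^{12}-\frac12(\Delta^{11}+\Delta^{22})+O(\eps\mathcal E)$. The second-order term is $\frac12\E\mathcal D_0^2\mathcal G=-\gamma(\Delta^{12})^2$, up to $O(\eps\mathcal E)$. This proves~\eqref{eq:E2}.

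Finally take $\mathcal G=R_l^1R_{l'}^2$. The derivative bounds are relative to $\mathcal G$ itself. Hence $\partial_\theta^2\ln\E\mathcal G$ is $O(\eps^2)$ times a polynomial in $l,l'$. At $\theta=0$ we have $g^2\E\mathcal G=\kappa$ and $g^2\E\mathcal D_0\mathcal G=-\kappa_1\Delta^{12}$. This proves~\eqref{eq:E3}.
\end{proof}

\subsection{The trapping region}
Take an initial state as in Theorem~\ref{th:chaos}(b). Extend its trajectory by $m_t=p^{n-1}$ for $t<0$, and write $e_t=q_t-q_*$. The scalar solution driven by this extended path equals $x^{(n)}$ at time zero. So, as long as $kq_t\le1-a$,
\begin{equation}\label{eq:hist}
\|m_t-\mathcal T(m_{t-\cdot})\|\le\eps^3e^{-at},\qquad t\ge0 .
\end{equation}
Let $\beta=4\eps/\gamma$. By Eq.~\eqref{eq:cinf}, there is $j_0$ such that $\|p^j-p^{j'}\|^2\le\beta/2$ for all $j,j'\ge j_0$. Assume that $n\ge j_0+2/\eps+1$.

\begin{lemma}\label{le:trap}
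There is a constant $K$ such that, for small $\eps$, $|e_t|\le K\eps$ and $d(t,t')\le\beta$ for all real $t,t'$.
\end{lemma}

\begin{proof}
Both bounds hold for times up to zero. Suppose that they hold up to a time $T\ge0$. We show that they then hold up to $T$ with a strict margin, and continuity extends them to all times.

Choose $K$ so large that $3\beta\le K\eps$ and $C_0\beta\le K\eps/8$. Equations~\eqref{eq:E1} and~\eqref{eq:hist} give, for $t\le T$,
\begin{equation}\label{eq:e}
|e_t|\le\int w(l)|e_{t-l}|\,dl+C_0\iint\omega(l,l')\,d(t-l,t-l')+O(\eps^2).
\end{equation}
The right side is at most $7K\eps/8+O(\eps^2)$, which gives the margin for $e_t$.

Now consider two histories, each equal either to $m_{t-\cdot}$ for some $0\le t\le T$ or to a constant $p^j$. We claim that for small $\eps$ and $\beta\le b\le3\beta$,
\begin{equation}\label{eq:contract}
\sup d^{12}\le b\quad\Longrightarrow\quad\|\mathcal Tm^1-\mathcal Tm^2\|^2\le(1-2\eps)b .
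\end{equation}
Suppose that this fails along a sequence $k\downarrow k_0$. Since $\Delta^{12}\le\mu b$ and $\mathcal E=O(\eps)$, Eq.~\eqref{eq:E2} forces $\Delta^{12}=b+O(\eps^2)$ and $\Delta^{ii}=O(\eps^2)$. As $\kappa$ is bounded below on compact sets, $d^{ii}/\eps\to0$ locally in $L^1$. Put $\hat e(l)=\limsup|e^i(l)|/\eps\le K$ along the sequence. Equation~\eqref{eq:e} and Fatou's lemma give $\hat e(l)\le\frac34\sup\hat e$, so $\hat e=0$. Thus $\mathcal E=o(\eps)$, and Eq.~\eqref{eq:E2} now gives
\begin{equation}
\|\mathcal Tm^1-\mathcal Tm^2\|^2\le\mu b-\gamma b^2+o(\eps^2)\le(1-3\eps)b+o(\eps^2).
\end{equation}
This contradiction proves~\eqref{eq:contract}.

With Eq.~\eqref{eq:hist}, the claim gives $d(t,t')\le(1-\eps)\beta$ for $t,t'\in[0,T]$. It remains to compare $m_t$ with $p^{n-1}$. For $j_0\le j\le n-1$, put $B_j=\sup_{t\le T}\|m_t-p^j\|^2$. The triangle inequality through $p^{n-1}$ gives $B_{j_0}\le(1+2^{-1/2})^2\beta<3\beta$. Since $\mathcal Tp^j=p^{j+1}$, the claim gives $B_{j+1}\le(1-\eps)\max(B_j,\beta)$. Here negative times contribute at most $\beta/2$. By the choice of $n$, we obtain $B_{n-1}\le(1-\eps)\beta$.
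\end{proof}

\section{Proof of Theorem~\ref{th:chaos}}\label{app:chaos}
\subsection{The network does not come to rest}
This subsection applies to every $k\in(k_0,k_1)$. First let $x_0=\delta u$. As long as $q_t\ge2/3$, differentiating Eq.~\eqref{eq:mf} at fixed $Um$ gives $\partial_ux_t\ge2\delta/3$. Therefore
\begin{equation}
1-q_t=\E\phi'(x_t)\le\frac1{\sqrt{2\pi}}\cdot\frac2{2\delta/3}<0.3 .
\end{equation}
The same estimate holds at $t=0$. By continuity, $q_t\ge2/3$ for all $t$. For the initial states of part (b), this inequality follows from Lemma~\ref{le:trap}.

Suppose now that $q_t\ge2/3$ and $\|\dot x_t\|\to0$. By Lemma~\ref{le:activity}, $kq_t$ eventually stays below a constant smaller than one. Since $y_{kq_t}(m_t)=h_t-\dot x_t$, we get $\|m_t-f_{kq_t}(h_t)\|\to0$. Thus $q_t-V(q_t)\to0$, and Eq.~\eqref{eq:Vprime} gives $q_t\to q_*$. Hence
\begin{equation}\label{eq:rest}
\|m_t-f(\delta q_*u+gUm_t)\|\to0 .
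\end{equation}
It follows that the normalized overlap $c(t,t')=q_*\E[m_tm_{t'}]/\sqrt{q_tq_{t'}}$ satisfies $c-\Xi(c)\to0$ as $t,t'\to\infty$. The overlap is continuous and equals $q_*$ on the diagonal. Also, $q_*$ is an isolated fixed point of $\Xi$, because $\Xi'(q_*)=\mu>1$. So $c(t,t')\to q_*$. Therefore $m_t$ converges in $H$ to a solution of $m=f(\delta q_*u+gUm)$ with $\|m\|^2=q_*$.

No such solution exists in $H$. Indeed, let $\pi_j=\|\E[m|\mathcal F_j]\|^2$. Given $\mathcal F_{j+1}$, the variable $Um$ is Gaussian with mean $U\E[m|\mathcal F_j]$ and variance $q_*-\pi_j$. Hence $\pi_{j+1}=\Xi(\pi_j)$, and likewise $\pi_0=\Xi(0)$. So $\pi_j\le c_\infty<q_*$ for all $j$. But martingale convergence gives $\pi_j\to q_*$. This contradiction proves part (a), and it shows that the trajectories of part (b) do not come to rest.

\subsection{The trapped motion is slow}
Return to the setting of Lemma~\ref{le:trap}. Choose times $T_i\to\infty$ along which $\ln\Lambda(T_i)/(2T_i)\to\lambda_-$. An overline will denote the upper limit of the time average over $[0,T_i]$. By equicontinuity we may pass to a subsequence along which the average $\bar d(\tau)$ of $d(t,t-\tau)$ converges for every $\tau$. Bochner's theorem then gives $\bar d(\tau)=\int(1-\cos\nu\tau)\,\Pi(d\nu)$ for a finite positive measure $\Pi$.

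Put $\Delta(t,t')=\iint\kappa(l,l')\,d(t-l,t'-l')$ and $v_t=\Delta(t,t)$. Let $\mathcal E_t$ be the quantity $\mathcal E^1$ for the history $m_{t-\cdot}$. Since $\alpha\ge a$,
\begin{equation}
\bar v=\int g^2\E\Big[\frac{\phi'(X)^2\nu^2}{\alpha^2(\alpha^2+\nu^2)}\Big]\Pi(d\nu)\ge\frac{M_2}2\int\frac{\nu^2\,\Pi(d\nu)}{1+\nu^2/a^2}.
\end{equation}
Using $1-\cos\nu\tau\le\min(\nu^2\tau^2/2,2)$, we obtain
\begin{equation}\label{eq:dbar}
\bar d(\tau)\le\frac{\bar v}{M_2}\Big(\tau^2+\frac4{a^2}\Big).
\end{equation}

Apply Eq.~\eqref{eq:E2} to the histories at times $t$ and $t'$, use Eq.~\eqref{eq:hist}, and average over $(t,t')\in[0,T_i]^2$. The averages of $d$ and $\Delta/\mu$ differ by a quantity that vanishes as $i\to\infty$. Since $\eps\Delta/\mu-\gamma\Delta^2\le\eps^2/(4\gamma)$ pointwise, we find
\begin{equation}\label{eq:vbar}
\bar v\le\frac{\eps^2}{4\gamma}+O(\eps\,\bar{\mathcal E}).
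\end{equation}
The crude bound $\mathcal E_t=O(\eps)$ gives $\bar v=O(\eps^2)$. Then Eq.~\eqref{eq:dbar} gives $\bar d(\tau)=O(\eps^2(1+\tau^2))$. Averaging Eq.~\eqref{eq:e} gives $\overline{|e|}\le\frac34\overline{|e|}+O(\eps^2)$. By the Cauchy--Schwarz inequality and a second use of Eq.~\eqref{eq:vbar},
\begin{equation}\label{eq:slow}
\bar{\mathcal E}=O(\eps^{3/2}),\qquad\bar v\le(1+o(1))\frac{\eps^2}{4\gamma}.
\end{equation}
Inserting this into Eq.~\eqref{eq:dbar} and using the symmetry of $\kappa$ yields
\begin{equation}\label{eq:Dbar}
\overline{\Delta(t,t-\tau)}\le(1+o(1))\frac{\eps^2}{4\gamma M_2}(\tau^2+C).
\end{equation}

\subsection{The Lyapunov exponent is positive}
In a stationary state with Gaussian currents, the exponent is given by the ground state of a Schr\"odinger operator in the lag $\tau$~\cite{SCS,KS}. We use a harmonic-oscillator trial function in $\tau$, and apply it directly to Eq.~\eqref{eq:G}.

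Let $\psi^2$ be the centered Gaussian density with variance $\ell^2=M_2/(2\eps)$. For $\tau\in\mathbb R$ and $l,l'\ge0$, put
\begin{equation}
\tau'=\tau-l+l',\qquad F(\tau,l,l')=\psi(\tau)\psi(\tau')\kappa(l,l').
\end{equation}
Let $F_L$ be the restriction of $F$ to $l,l',|\tau|,|\tau'|\le L$. It is invariant under the measure-preserving involution $(\tau,l,l')\mapsto(\tau',l',l)$. So $\tau$ and $\tau'$ have the same marginal under $F_L$. Write
\begin{equation}
\Gamma(t,\tau)=\ln G(t,t-\tau),\qquad\mathcal K_t=g^2\E[R_{t,t-l}R_{t-\tau,t-\tau-l'}].
\end{equation}
For $t\ge2L$, divide Eq.~\eqref{eq:G} at $(t,t-\tau)$ by its left side. Multiply by $\psi(\tau)^2$ and integrate over $|\tau|\le L$. Dropping positive terms gives
\begin{equation}
1\ge\int F_L\exp\Big[\ln\frac{\mathcal K_t}\kappa+\ln\frac{\psi(\tau)}{\psi(\tau')}+\Gamma(t-l,\tau')-\Gamma(t,\tau)\Big].
\end{equation}
The inequality $e^y\ge1+y$ and the equality of the marginals turn this into
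\begin{equation}\label{eq:tele}
\int F_L\,[\Gamma(t,\tau')-\Gamma(t-l,\tau')]\ge\int F_L-1+\int F_L\ln\frac{\mathcal K_t}\kappa .
\end{equation}

Integrate over $2L\le t\le T_i$. The left side telescopes. Since $G$ is positive and continuous, $G(t,t')^2\le\Lambda(t)\Lambda(t')$, and $\ln\Lambda$ is Lipschitz, the result is at most $(\int l\,F_L)\ln\Lambda(T_i)$ plus a constant independent of $i$. On the right side we may use Eq.~\eqref{eq:E3}. Indeed, the true currents and those driven by the extended history differ by at most $\eps^3e^{-at}$ in $H$, so for fixed $L$ the logarithms of the two kernels agree as $t\to\infty$. Divide by $T_i$, let $i\to\infty$, and then let $L\to\infty$. By Eq.~\eqref{eq:slow},
\begin{equation}\label{eq:final}
2\lambda_-\int l\,F\ge\int F-1-\int\psi(\tau)\psi(\tau')\kappa_1(l,l')\,\overline{\Delta(t,t-\tau)}-O(\eps^{3/2}).
\end{equation}

The Gaussian integrals are
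\begin{equation}
\int\psi(\tau)\psi(\tau')\,d\tau=e^{-(l-l')^2/8\ell^2},\qquad
\int\tau^2\psi(\tau)\psi(\tau')\,d\tau\le\ell^2+\frac{(l-l')^2}4 .
\end{equation}
The first gives $0<\int l\,F\le M_1$ and $\int F\ge\mu-M_2/(8\ell^2)=1+3\eps/4$. By the second, Eq.~\eqref{eq:Dbar} and $\iint\kappa_1=2\gamma$, the integral containing $\kappa_1$ is at most
\begin{equation}
(1+o(1))\frac{\eps^2\ell^2}{2M_2}=(1+o(1))\frac\eps4 .
\end{equation}
Equation~\eqref{eq:final} therefore yields
\begin{equation}
\lambda_-\ge(1-o(1))\,\frac{\eps}{4M_1}.
\end{equation}
As $k\downarrow k_0$, $M_1$ tends to a finite positive limit. Taking $k_2$ close enough to $k_0$ completes the proof of part (b).

\end{document}
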